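# Optimal localization of the cluster points of two self-adaptive iterative schemes for pseudo-monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pakkaranang, ur Rehman and Kumam introduced two anchored subgradient extragradient schemes with a non-monotone step size rule, and stated that both converge strongly to the minimum-norm solution $x^*$ of a pseudo-monotone equilibrium problem. Their boundedness argument gives $\limsup\|x_n-x^*\|\le\|x^*\|$. We show that this bound is optimal, so the convergence statements are false. For every admissible choice of control parameters and every $\varepsilon\in(0,1)$, we construct two unconstrained monotone problems in $\mathbb R^3$. The first has a unique solution, and one orbit of the first scheme accumulates at every point of a planar disc with centre $x^*$ and radius $(1-\varepsilon)\|x^*\|$. The second is a variational inequality with a firmly nonexpansive operator. From an open set of initial points, the cluster sets of both schemes contain the origin and are $\varepsilon\|x^*\|$-dense in a planar disc of radius $\|x^*\|$. The second construction still works if the constant $1$ in the step size rule is replaced by any prescribed sequence in $(0,1]$.

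**Keywords:** equilibrium problem, subgradient extragradient method, self-adaptive step size, cluster set, counterexample

**MSC 2020:** 47J25, 47H05, 65K15, 37N40

## 1 Introduction

Let $\mathcal K$ be a non-empty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal E\times\mathcal E\to\mathbb R$. The *equilibrium problem* [1] is:

$$\text{find } q\in\mathcal K\ \text{ with }\ f(q,y)\ge0\quad\forall y\in\mathcal K.\tag{EP}$$

We assume that a solution exists and write $x^*$ for the solution of least norm. The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ for $x,y\in\mathcal K$, and *pseudo-monotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. The usual hypotheses are:

- (C1) $f(x,x)=0$ and $f$ is pseudo-monotone on $\mathcal K$;
- (C2) $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ on $\mathcal E$, with $c_1,c_2>0$ (see [2]);
- (C3) $f$ is jointly weakly continuous;
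- (C4) each $f(x,\cdot)$ is convex and subdifferentiable.

Tran et al. [3] studied Korpelevich's extragradient method [4] for (EP). Wang et al. [5] obtained strong convergence by adding a vanishing pull towards the origin, as in Halpern's iteration [6]. Pakkaranang, ur Rehman and Kumam [7] combined that method with the half-space step of Censor et al. [8] and a non-monotone step size rule. To our knowledge, a rule of this form first appeared in [9].

The schemes of [7] are as follows. Put $\bar x_n=P_{\mathcal K}(x_n)$ and compute

$$y_n=\operatorname*{arg\,min}_{y\in\mathcal K}\Big\{\zeta_nf(\bar x_n,y)+\tfrac12\|\bar x_n-y\|^2\Big\},\qquad z_n=\operatorname*{arg\,min}_{y\in\mathcal E_n}\Big\{\mu\zeta_nf(y_n,y)+\tfrac12\|\bar x_n-y\|^2\Big\},$$

stopping if $x_n=y_n$. Here $\mathcal E_n=\{z:\langle\bar x_n-\zeta_n\omega_n-y_n,z-y_n\rangle\le0\}\supset\mathcal K$, where $\omega_n\in\partial_2f(\bar x_n,y_n)$ comes from the optimality condition for $y_n$. The updates are

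$$\textbf{Algorithm 1}\ (x_1\in\mathcal K):\quad x_{n+1}=P_{\mathcal K}\big[\alpha_n(1-\delta_n)x_n+(1-\alpha_n)z_n\big],$$

$$\textbf{Algorithm 2}:\quad x_{n+1}=\alpha_n(1-\delta_n)x_n+(1-\alpha_n)\big[\beta_nz_n+(1-\beta_n)x_n\big].$$

Both use $F_n=f(y_n,z_n)$ and

$$\Delta_n=f(\bar x_n,z_n)-f(\bar x_n,y_n)-c_1\|\bar x_n-y_n\|^2-c_2\|z_n-y_n\|^2+1\tag{1.1}$$

to set

$$\zeta_{n+1}=\min\{\sigma,\mu F_n/\Delta_n\}\ \text{ if }F_n\Delta_n>0,\qquad \zeta_{n+1}=\sigma\ \text{ otherwise}.\tag{1.2}$$

We call the control parameters *admissible* if $0<\mu<\sigma<1$, $\ \alpha_n,\beta_n\in(0,1)$, $\ 0<\delta\le\delta_n<1$, and

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\liminf\beta_n(1-\beta_n)>0.$$

The problem must also satisfy $2\sigma\max\{c_1,c_2\}<1$.

Theorems 3.3 and 4.3 of [7] assert strong convergence under these conditions. However, the estimates leading to (3.15) and (4.4) there replace $\zeta_{n+1}(1-2c_i\zeta_n)$ by $\sigma(1-2c_i\sigma)$. This needs a lower bound on $\zeta_{n+1}$, which (1.2) does not supply. What remains valid is that all cluster points lie in the ball with centre $x^*$ and radius $\|x^*\|$. This leads to the following question.

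*How much more than this ball does the rule (1.2) guarantee?*

We show that no smaller ball works, and that a single orbit can fill almost a whole central section of this one.

1. For a suitable monotone problem with a unique solution, an orbit of Algorithm 1 accumulates at every point of a disc with centre $x^*$ and radius $(1-\varepsilon)\|x^*\|$ (Theorem 3.6).
2. For a suitable monotone variational inequality and an open set of initial points, both algorithms attain $\limsup\|x_n-x^*\|=\|x^*\|>0$, and their cluster sets are $\varepsilon\|x^*\|$-dense in a central section (Theorem 4.2). Letting the constant in (1.1) tend to zero through prescribed positive values does not prevent this, however fast it does so.

The problems depend on $\varepsilon$ and on the control parameters, and $\|x^*\|$ is large. In both, the step size collapses at the solution set, the anchor draws the iterate away, the step size recovers, and the iterate spirals back.

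Bounded non-convergent orbits are known for exact line search and mirror descent [10], for the Frank–Wolfe method [11], and for the subgradient method on nonconvex functions [12]. Those constructions do not concern anchoring or the rule (1.2). We know of no published extragradient orbit for a monotone problem whose cluster set contains a disc.

Section 2 proves the upper bound. Sections 3 and 4 contain the two constructions. Section 5 treats fixed point problems and variational inequalities.

## 2 Preliminaries

Put $a_n=\alpha_n\delta_n$. Let $b_n=1-\alpha_n$ for Algorithm 1 and $b_n=(1-\alpha_n)\beta_n$ for Algorithm 2. Then $a_n\to0$, $\sum a_n=\infty$, $a_n+b_n<1$, and $b_n\ge b:=\inf_k(1-\alpha_k)\beta_k>0$. Apart from the projection in Algorithm 1, both updates read

$$x_{n+1}=(1-a_n-b_n)x_n+b_nz_n=(1-a_n)x_n+b_n(z_n-x_n).\tag{2.1}$$

If $\mathcal K=\mathcal E$, then $\mathcal E_n=\mathcal E$. We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and use $\langle u,v\rangle=\operatorname{Re}(\bar uv)$ on $\mathbb C$.

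The first lemma is the boundedness argument of [7], in a form that does not use the step size rule.

**Lemma 2.1.** *Assume (C1)–(C4), $2\sigma\max\{c_1,c_2\}<1$, and $0<\zeta_n\le\sigma$ for $n\ge2$. For every solution $q$, we have $\|z_n-q\|\le\|x_n-q\|$ whenever $\zeta_n\le\sigma$. Moreover, both algorithms satisfy*

$$\limsup_{n\to\infty}\|x_n-x^*\|\le\|x^*\|.\tag{2.2}$$

*Proof.* Drop the index $n$. Since $f(y,q)\le0$, the optimality of $z$ gives

$$2\mu\zeta f(y,z)\le\|\bar x-q\|^2-\|\bar x-z\|^2-\|z-q\|^2.$$

Since $z\in\mathcal E_n$, we have $\zeta(f(\bar x,z)-f(\bar x,y))\ge\langle\bar x-y,z-y\rangle$. By (C2),

$$2\zeta f(y,z)\ge(1-2c_1\zeta)\|\bar x-y\|^2+(1-2c_2\zeta)\|z-y\|^2-\|\bar x-z\|^2\ge-\|\bar x-z\|^2.$$

Hence $\|z-q\|\le\|\bar x-q\|\le\|x-q\|$. By (2.1), $\|x_{n+1}-x^*\|\le(1-a_n)\|x_n-x^*\|+a_n\|x^*\|$, which implies (2.2). ∎

**Lemma 2.2.** *On the set $F_n>0$, the rule (1.2) is continuous in $(F_n,\Delta_n)$, and*

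$$\zeta_{n+1}\ge\tfrac\mu2\min\{1,F_n\}.$$

*This remains true if the constant $1$ in (1.1) is replaced by a number in $(0,1]$.*

*Proof.* On this set $\zeta_{n+1}=\mu F_n/\max\{\Delta_n,\mu F_n/\sigma\}$. By (C2) and $\mu<\sigma$, the denominator is at most $1+F_n$. ∎

**Lemma 2.3.** *Let $g,h$ be continuous on a closed rectangle, with $h>0$ on the bottom side and $h<0$ on the top side. Suppose that $g<0$ at the zeros of $h$ on the left side, and $g>0$ at those on the right side. Then $g$ and $h$ have a common zero.*

*Proof.* Let $s\in[-1,1]$ be the horizontal coordinate. For large $K$, the function $g+Ks|h|$ is negative on the left side and positive on the right side. By the Poincaré–Miranda theorem [13], it has a common zero with $h$. ∎

## 3 The explicit method and an orbit that fills a disc

This section concerns Algorithm 1. Fix admissible parameters and $\varepsilon\in(0,1)$. Choose $M$ with

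$$\mu(1-\mu)M^2\ge16,\qquad \mu M\ge4.$$

For $p>0$ put $L=p^{-3/4}$ and $C=M+4Lp$. We take $p$ so large that

$$\begin{gathered}L\le\tfrac12,\quad \mu(1+L^2)\le1,\quad 8L^2p\le(1-\mu)M,\quad 10LC^2\le1,\quad 4C\le p,\\ 4M\le\delta p,\quad 2M\le(1-\varepsilon)p,\quad L(\varepsilon p/2-1)\ge64M.\end{gathered}\tag{3.1}$$

For an even convex function $\psi:\mathbb R\to\mathbb R$, define on $\mathcal K=\mathbb C\times\mathbb R$

$$f\big((\xi,t),(\xi',t')\big)=L\langle i(\xi-p),\xi'-\xi\rangle+M\big(|\xi'-p|-|\xi-p|\big)+\psi(t')-\psi(t).\tag{3.2}$$

Then $f(x,y)+f(y,x)=0$, and (C1)–(C4) hold with $c_1=c_2=L/2$. If $\psi$ is minimized only at $0$, then $(p,0)$ is the only solution.

We first take $\psi=0$ and ignore $t$. Write $w=\xi-p$, $r=|w|$, $\ell=\zeta L$, and let $S_\lambda(w)=(1-\lambda/|w|)_+w$, with $S_\lambda(0)=0$. The two proximal steps give $y=p+u$ and $z=p+v$, where

$$u=S_{M\zeta}\big((1-i\ell)w\big),\qquad v=S_{\mu M\zeta}(w-i\mu\ell u).$$

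The quantities in the step size rule are

$$F=L\langle iu,v\rangle+M(|v|-|u|),$$

$$\Delta=1+F+L\langle i(w-u),v-u\rangle-\tfrac L2\big(|w-u|^2+|v-u|^2\big).$$

Put $\zeta^+=\mu F/\Delta$ and $\mathcal S=\{|w|\le2p\}\times[0,\sigma]$.

**Lemma 3.1.** *Let $(w,\zeta)\in\mathcal S$ and $\zeta>0$.*

*(a) We have $|v|\le r$, $\ |v-w|\le C\zeta$, and $\frac12+F\le\Delta\le1+F$.*

*(b) If $u\ne0$, then $|v|\ge|u|+\frac12(1-\mu)M\zeta$ and $F\ge\frac12(1-\mu)M^2\zeta$. If $u=0$, then $r\le M\zeta$, $|v|=(r-\mu M\zeta)_+$ and $F=M|v|$.*

*(c) The conditions $v=0$, $F=0$ and $r\le\mu M\zeta$ are equivalent. If they fail, then $\mu M\zeta\le r-|v|\le2\mu M\zeta$.*

*(d) If $u\ne0$ or $|v|\ge1/M$, then $\zeta^+\ge\min\{\mu/2,4\zeta\}$.*

*Proof.* Let $q=\sqrt{1+\ell^2}$ and $\theta=(1-M\zeta/(qr))_+$, with $\theta=0$ if $r=0$. Then

$$u=\theta(1-i\ell)w,\qquad w-i\mu\ell u=\chi w,\qquad\chi=1-\mu\ell^2\theta-i\mu\ell\theta.\tag{3.3}$$

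Since $\mu q^2\le1$, we have

$$1-\mu\ell^2\le|\chi|\le1,\qquad\langle iu,\chi w\rangle=\theta\ell r^2(1-\mu\theta q^2)\ge0.$$

Thus $|v|=(|\chi|r-\mu M\zeta)_+\le r$ and $F\ge M(|v|-|u|)$. Both $|u-w|$ and $|v-w|$ are at most $C\zeta$, so $0\le1+F-\Delta\le5LC^2$. This proves (a).

If $u\ne0$, then

$$|v|-|u|\ge(1-\mu)M\zeta-2\ell^2r\ge\tfrac12(1-\mu)M\zeta.$$

If $u=0$, then $\chi=1$. This proves (b). Part (c) follows from (b), the formula for $|v|$, and $\ell^2r\le M\zeta$. Part (d) follows from (b) and $\zeta^+\ge\frac\mu2\min\{1,F\}$. ∎

We call a step with $v=0$ a *landing*. A landing is *strict* if $r<\mu M\zeta$. Define continuous maps of $\mathcal S$ into itself by

$$\Phi(w,\zeta)=(v,\zeta^+),\qquad\Phi_n(w,\zeta)=\big(\alpha_n(1-\delta_n)w+(1-\alpha_n)v-a_np,\ \zeta^+\big).$$

They satisfy

$$|\Phi_n-\Phi|\le5p\alpha_n.\tag{3.4}$$

Since $\zeta^+<\mu<\sigma$, Algorithm 1 follows $\Phi_n$ at every step that is not a landing. At a landing $\Phi_n$ gives step size $0$, whereas (1.2) gives $\sigma$; the function $\psi$ will remove this discrepancy. The map $\Phi$ commutes with rotations of $w$, so it also acts on the pairs $(r,\zeta)$.

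**Lemma 3.2.** *For each $\kappa>0$, all $\Phi$-orbits starting with $\zeta\ge\kappa$ land within a bounded number of steps. For almost every initial pair $(r,\zeta)$, the first landing is strict.*

*Proof.* While the hypothesis of Lemma 3.1(d) holds, $\zeta$ stays at least $\min\{\kappa,\mu/2\}$, and $r$ decreases by at least a fixed amount per step. When it first fails, $u=0$ and $|v|<1/M$. Then either $v=0$, or $\mu M\zeta^+\ge\frac12\mu^2M^2|v|>|v|$ and the next step lands.

Up to a null set, the non-landing pairs form two regions. On the connected region $u\ne0$, the map $(r,\zeta)\mapsto(|v|,\zeta^+)$ is real analytic. It extends analytically across $\zeta=0$, $r>0$, where its Jacobian equals $\partial\zeta^+/\partial\zeta\ge4$. So the Jacobian is non-zero almost everywhere in this region. On the region $u=0\ne v$,

$$|v|=r-\mu M\zeta,\qquad\zeta^+=\frac{\mu M|v|}{1+M|v|-\frac L2(r^2+|v|^2)},$$

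and using $(r,|v|)$ as coordinates shows that the Jacobian is non-zero.

Hence, on the non-landing pairs, preimages of null sets are null. The pairs whose first landing is not strict lie in the iterated preimages of the line $r=\mu M\zeta$. ∎

The next lemma describes the orbits that leave the fixed points $(w,0)$ of $\Phi$. It is a special case of the unstable fibration of a normally hyperbolic manifold [14]; we include a direct proof.

**Lemma 3.3.** *Let $0<\rho_0<\rho_1<p$. For small $\kappa_0>0$ there is a continuous map $W:[\rho_0,\rho_1]\times[0,\kappa_0]\to\mathbb C$ such that:*

*(a) $W(\rho,0)=-\rho$, and $|W(\cdot,\kappa)|$ is injective for each $\kappa$;*

*(b) if $\Phi(w_{j+1},\zeta_{j+1})=(w_j,\zeta_j)$, $\ 0\le\zeta_j\le\kappa4^{-j}$ and $|w_j+\rho|\le C\kappa4^{-j}$ for all $j\ge0$, and $\zeta_0=\kappa$, then $w_0=W(\rho,\kappa)$.*

*Proof.* Let $\mathcal A=\{\rho_0/2\le|w|\le p\}$. The map $\Phi$ extends analytically to a neighbourhood of $\mathcal A\times\{0\}$. It fixes the points with $\zeta=0$, and $\partial\zeta^+/\partial\zeta\ge4$ there. So it is a diffeomorphism on a smaller neighbourhood, with inverse

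$$(w,\zeta)\mapsto\big(w+\zeta P(w,\zeta),\ \zeta Q(w,\zeta)\big),\qquad0<Q\le\tfrac12,$$

where $P$ and $Q$ are smooth. Let $K$ bound $|P|$ and the Lipschitz constants of $P$ and $Q$.

For small $\kappa_0$, the backward orbits of the points $(w,\kappa)\in\mathcal A\times[0,\kappa_0]$ stay in this neighbourhood and converge uniformly to points $(B(w,\kappa),0)$. The map $B$ is continuous, commutes with rotations, and satisfies $B(w,\kappa)=w+O(\kappa)$.

We claim that $B(\cdot,\kappa)$ is injective. Take two backward orbits with the same $\kappa$ and the same limit. Let $d_j$ and $d'_j$ be the distances between their first and second coordinates, and let $H=\sup_j(d_j+d_j')$. Then $d'_0=0$, $d_j\to0$, and

$$d'_{j+1}\le\tfrac12d'_j+K\kappa2^{-j}H,\qquad|d_{j+1}-d_j|\le Kd'_j+K\kappa2^{-j}H.$$

Summing gives $\sum d_j'\le4K\kappa H$ and $H\le(4K^2+6K)\kappa H$. Hence $H=0$ if $\kappa_0$ is small.

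The intermediate value theorem and a rotation now give a unique $W\in\mathcal A$ with $B(W,\kappa)=-\rho$. It depends continuously on $(\rho,\kappa)$, because $(w,\kappa)\mapsto(B(w,\kappa),\kappa)$ is a continuous injection of a compact set. Since $|B|$ depends only on $|w|$ and $\kappa$, (a) holds. The orbit in (b) lies in the above neighbourhood and tends to $(-\rho,0)$, which proves (b). ∎

Let $D_\varepsilon=\{w:|w|\le(1-\varepsilon)p\}$.

**Lemma 3.4.** *Let $U\subset\mathbb C$ be an open set meeting $D_\varepsilon$. There are a map $W$ as in Lemma 3.3 and a point $(\rho,\kappa)$ of its domain, with $0<\kappa<\mu/2$ and $(C+M)\kappa<\rho$, for which the following holds. The $\Phi$-orbit of $(W(\rho,\kappa),\kappa)$ visits $U$ no later than its first landing, and that landing is strict.*

*Proof.* We may remove $0$ from $U$. Choose $w^*=-r^*e^{-i\Theta^*}\in U\cap D_\varepsilon$ with $r^*>0$ and $1\le\Theta^*<1+2\pi$. Put $\rho_0=r^*+1$ and $\rho_1=(1-\varepsilon/2)p$. Take $\kappa_0<\mu/2$ so small that $(C+M)\kappa_0<\rho_0$ and $|W+\rho|\le\frac14$.

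By (3.3), a non-landing step turns $w$ clockwise through the angle

$$\varphi=\arctan\frac{\mu\ell\theta}{1-\mu\ell^2\theta}\in\big[\tfrac12\mu\ell\theta,\ 2\mu\ell\theta\big].$$

This formula defines a continuous function on all of $\mathcal S$. Since $\theta\ge\frac12$ for $r\ge2M$, Lemma 3.1(c) shows that non-landing steps satisfy

$$\varphi\le\frac{2L}M(r-|v|),\qquad\text{and}\qquad\varphi\ge\frac L{8M}(r-|v|)\ \text{ if }r\ge2M.\tag{3.5}$$

By Lemma 3.2, choose $k$ so that every orbit starting with $\zeta=\kappa_0$ has $w_k=0$. For the orbit of $(W(\rho,\kappa),\kappa)$ write $w_k=-r_ke^{-i\Theta_k}$, where $\Theta_k$ is the initial angle, taken in $[-\frac12,\frac12]$, plus the first $k$ values of $\varphi$. Both $r_k$ and $\Theta_k$ are continuous on $[\rho_0,\rho_1]\times[0,\kappa_0]$.

We have $r_k=\rho>r^*$ for $\kappa=0$, and $r_k=0$ for $\kappa=\kappa_0$. If $r_k=r^*$, then (3.5) and (3.1) give

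$$\Theta_k\le\frac12+\frac{2L}M\cdot\frac54<1\quad\text{for }\rho=\rho_0,$$

$$\Theta_k\ge-\frac12+\frac L{8M}\Big(\frac{\varepsilon p}2-1\Big)>1+2\pi\quad\text{for }\rho=\rho_1.$$

By Lemma 2.3, $w_k=w^*$ at some point of the rectangle.

Therefore $w_k\in U$ on an open subrectangle. By Lemma 3.3(a), its image under $(\rho,\kappa)\mapsto(|W|,\kappa)$ has non-empty interior. By Lemma 3.2, this image contains a pair whose first landing is strict. Since $w_k\ne0$, that landing does not precede time $k$. ∎

We now transfer this to the time-dependent maps $\Phi_n$. A single parameter is tuned so that the orbit narrowly misses a landing. The size of the miss determines where the step size recovers.

**Lemma 3.5.** *Let $(w_l(s),\zeta_l(s))\in\mathcal S$ be continuous in $s\in[0,s_0]$, with*

$$\zeta_l(0)=0,\qquad\zeta_l(s)>0\ \text{ for } s>0,\qquad|w_l(0)+p|<p.$$

*Continue these states by $\Phi_l,\Phi_{l+1},\dots$. If $U$ is open and meets $D_\varepsilon$, then there are arbitrarily small $s>0$ for which the orbit visits $U$ no later than its first landing, and that landing is strict.*

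*Proof.* Put $\xi_k=w_k+p$. By (2.1) and Lemma 3.1(a),

$$|\xi_{k+1}-(1-a_k)\xi_k|\le C\zeta_k.\tag{3.6}$$

For $s=0$ we have $\zeta_k=0$, $v_k=w_k\ne0$ and $\xi_k\to0$. Choose $k_0\ge l$ such that $|\xi_{k_0}(0)|<p/4$ and $5p\alpha_k\le1/M$ for $k\ge k_0$. Shrink $s_0$ so that no orbit lands before $k_0$ and $|\xi_{k_0}(s)|\le p/4$. Since $s_0$ can be shrunk further, it suffices to find one suitable $s\in(0,s_0]$.

**Step 1: a near landing at any late time.** For $s>0$, let $N(s)$ be the first $k\ge k_0$ with $|v_k|\le1/M$. This index exists. Otherwise Lemma 3.1 and (3.4) would eventually give $\zeta_k\ge\mu/2$ and

$$r_{k+1}\le r_k-\mu^2M/2+1/M\le r_k-7/M.$$

Moreover,

$$\zeta_{N(s)}\ge\mu/2.\tag{3.7}$$

If not, Lemma 3.1(d) gives $\zeta_{k+1}\ge4\zeta_k$ for $k_0\le k<N(s)$. Then $\sum_{k=k_0}^{N(s)}\zeta_k<1$, so $|v_{N(s)}+p|\le p/4+C\le p/2$, a contradiction.

Fix $m>N(s_0)$. Let $s'$ be the least parameter with $\min_{k_0\le k<m}|v_k|\le1/M$. Then $s'>0$, and at $s'$ the minimum equals $1/M$. For $k=N(s')$, formulas (3.4), (3.7) and Lemma 3.1(d) give

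$$\zeta_{k+1}\ge\mu/2,\qquad r_{k+1}\le2/M<\mu M\zeta_{k+1}.$$

Thus $v_{k+1}(s')=0$, which forces $k+1=m$.

Let $s_*\in(0,s']$ be the least zero of $v_m$. For $0<s<s_*$, no landing occurs at any time up to and including $m$. If also $|v_m(s)|\le1/M$, then $N(s)=m$. In that case $u_m=0$ by (3.7) and Lemma 3.1(b), so $r_m\le M$. Using $\alpha_mM\le a_mp/4$, we obtain

$$\zeta_{m+1}\ge|v_m|,\qquad|\xi_{m+1}|\le\big(1-\tfrac34a_m\big)p+|v_m|.\tag{3.8}$$

By continuity, (3.8) also holds at $s_*$.

**Step 2: recovery at the prescribed point.** Take $W,\rho,\kappa$ from Lemma 3.4. Let $m\to\infty$ through indices with $a_m=\max_{k\ge m}a_k$. There are infinitely many of these because $0<a_k\to0$. Put

$$\lambda=1-\rho/p,\qquad\Pi_k=\prod_{j=m+1}^{k-1}(1-a_j),$$

and let $n$ be the first index with $\Pi_n\le\lambda$. Then $n-m\ge(1-\lambda)/a_m$, and $\Pi_{n-j}\to\lambda$ for each fixed $j\ge0$.

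Consider the open conditions

$$|v_m|<1/M,\qquad\zeta_k<\kappa\ \text{ and }\ r_k>M\zeta_k\quad(m<k\le n).\tag{3.9}$$

They hold at $s_*$, where $\zeta_k=0$ and $|\xi_k|<p$ for $k>m$. They fail near $s=0$. Let $s\in(0,s_*)$ be the largest parameter below $s_*$ at which they fail.

By Lemma 3.1(d) and continuity, at this $s$ we have $|v_m|\le1/M$, $\zeta_n\le\kappa$, and $\zeta_{k+1}\ge4\zeta_k$ for $m<k<n$. With (3.6), this gives

$$\zeta_k\le\kappa4^{k-n},\qquad|\xi_k-\Pi_k\xi_{m+1}|\le C\kappa4^{k-n}\quad(m<k\le n).\tag{3.10}$$

By (3.8), $|v_m|\le\kappa4^{m+1-n}=o(a_m)$. Hence $\xi_{m+1}\to p$, and $|\xi_{m+1}|\le(1-a_m/2)p$ for large $m$. It follows that

$$r_k-M\zeta_k\ge p\big(1-(1-a_m/2)\Pi_k\big)-(C+M)\kappa4^{k-n}.$$

If $n-k\ge a_m^{-1/2}$, the right side is at least $pa_m/2-o(a_m)$. Otherwise $\Pi_k\le\lambda/(1-\sqrt{a_m})$, and the right side is at least $\rho-(C+M)\kappa-o(1)$. In both cases it is positive for large $m$.

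So the only condition in (3.9) that can fail is $\zeta_n<\kappa$. Therefore $\zeta_n=\kappa$, and no landing has occurred up to time $n$.

**Step 3: passage to the limit.** By (3.4), (3.10) and a diagonal argument, every limit point of $(w_n,\zeta_n)$ as $m\to\infty$ has a backward $\Phi$-orbit as in Lemma 3.3(b). Hence $(w_n,\zeta_n)\to(W(\rho,\kappa),\kappa)$. The conclusion of Lemma 3.4 consists of open conditions on finitely many steps. By (3.4), it holds for our orbit once $m$ is large. ∎

**Theorem 3.6.** *Fix admissible parameters, $\varepsilon\in(0,1)$, $\zeta_1\in(0,\sigma]$ and $t_1>0$. For every sufficiently large $p$ there is a monotone bifunction on $\mathcal K=\mathbb R^3$ such that:*

*(i) (C1)–(C4) hold with $c_1=c_2=\frac12p^{-3/4}<1/(2\sigma)$, and $x^*=(p,0)$ is the only solution;*

*(ii) Algorithm 1, run with these constants from $x_1=(p,t_1)$, never stops, and every point of the disc*

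$$\big\{(\xi,0):\ |\xi-p|\le(1-\varepsilon)\|x^*\|\big\}$$

*is a cluster point of $\{x_n\}$.*

*Proof.* We use (3.2) with

$$\psi(t)=\sum_{j\ge1}s_j(|t|-\vartheta_j)_+,\qquad s_j,\vartheta_j>0.$$

Let $\psi_j$ denote the $j$th partial sum. For any even convex $\psi$, the last coordinates of $y_n$ and $z_n$ are $\operatorname{prox}_{\zeta_n\psi}(t_n)$ and $\operatorname{prox}_{\mu\zeta_n\psi}(t_n)$. Both lie in $[0,t_n]$, so

$$0<t_{n+1}\le(1-a_n)t_n,\qquad t_n\to0.\tag{3.11}$$

Also, $(w_n,\zeta_n)$ stays in $\mathcal S$.

Let $U_1,U_2,\dots$ list the open discs with rational centre and radius that meet $D_\varepsilon$. We construct $\psi_j$ and times $m_0<n_1\le m_1<n_2\le\cdots$ such that the run with $\psi_j$ has these properties:

- $F_n>0$ for $n<m_j$, and $w_{n_j}\in U_j$ if $j\ge1$;
- the planar step at time $m_j$ is a strict landing;
- $\psi_j$ vanishes on a neighbourhood of $[0,t_{m_j}]$.

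Since $w_1=0$, we can start with $\psi_0=0$ and $m_0=1$.

Suppose stage $j$ is complete, and put $m=m_j$. Adding a convex function with Lipschitz constant $\eta$ to $\psi_j$ moves each proximal point by at most $\eta$. By Lemma 2.2, there is therefore $\eta_j\in(0,1]$ such that the first property survives every even convex addition with Lipschitz constant at most $\eta_j$.

Choose $\vartheta_{j+1}\in((1-a_m)t_m,\,t_m)$, and run the algorithm with $\psi_j+s(|t|-\vartheta_{j+1})_+$. For small $s\ge0$, the states up to time $m$ depend continuously on $s$, and the strict landing persists. The last coordinates of $y_m$ and $z_m$ are $t_m-\zeta_ms$ and $t_m-\mu\zeta_ms$. Hence, for small $s$,

$$F_m=(1-\mu)\zeta_ms^2,\qquad\Delta_m\ge\tfrac14.$$

So $\zeta_{m+1}(s)$ is positive for $s>0$ and extends continuously by $\zeta_{m+1}(0)=0$. Moreover,

$$|w_{m+1}+p|\le(1-a_m)p+\alpha_mM<p,\qquad t_{m+1}<\vartheta_{j+1}.$$

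From time $m+1$ on, the last coordinate contributes nothing to $F_n$ or $\Delta_n$. Thus $(w_n,\zeta_n)$ follows $\Phi_n$ until the next landing. Apply Lemma 3.5 with $l=m+1$ and $U=U_{j+1}$. It yields a parameter

$$0<s_{j+1}\le2^{-j-1}\min\{\eta_0,\dots,\eta_j\}$$

that completes stage $j+1$.

The series for $\psi$ converges, and $\psi-\psi_j$ has Lipschitz constant at most $\eta_j$. So the run with $\psi$ has $w_{n_j}\in U_j$ for every $j$ and $F_n>0$ for every $n$. It never stops, because $x_n=y_n$ would give $z_n=y_n$ and $F_n=0$. Since $n_j\to\infty$ and $t_n\to0$, (ii) follows. By (3.11), $\vartheta_j\to0$, so $\psi$ vanishes only at $0$. This proves (i). ∎

**Remark 3.7.** The disc can be rotated about the line through $0$ and $x^*$. Thus, for any $e,x\in\mathbb R^3$ with $\|e\|=1$ and $\|x-e\|<1$, there is a monotone problem with unique solution $x^*=pe$ for which $px$ is a cluster point of an orbit of Algorithm 1. Up to scale, no interior point of the ball in (2.2) can be excluded.

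## 4 Both methods and their divergence from an open set of initial points

Theorem 3.6 uses a nonsmooth term and is tuned to one initial point. The next construction needs neither feature. Recall that $A$ is *firmly nonexpansive* if $\langle A(X)-A(Y),X-Y\rangle\ge\|A(X)-A(Y)\|^2$ for all $X,Y$.

**Lemma 4.1.** *For $N\ge40$ there are $R\ge N$ and a firmly nonexpansive map $A:\mathbb C\to\mathbb C$, whose zero set is the closed unit disc, such that:*

*(a) the solution of $X'=-A(X)$, $X(0)=-R$, stays in $\{1<|X|\le R\}$ and tends to $1$;*

*(b) each point of $\{|X|\le R\}$ is within $6\pi R/N$ of the closure of this trajectory;*

*(c) near $X=1$, the values of $A$ lie in the convex cone $\Gamma=\{re^{i\theta}:r\ge0,\ |\theta|\le\pi/4\}$.*

*Proof.* Put $A=0$ on the unit disc and

$$A\big((1+(1-iN)s)e^{i\theta}\big)=se^{i\theta}\qquad(s\ge0).$$

This is well defined because $|1+(1-iN)s|$ increases from $1$ to $\infty$. We have $X-(1-iN)A(X)\in\partial|\cdot|(A(X))$, so the monotonicity of $\partial|\cdot|$ shows that $A$ is firmly nonexpansive. As $X\to1$ from outside the disc, $s\to0$ and $e^{i\theta}\to1$, which gives (c).

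The curve $\gamma(s)=(1+(1-iN)s)(1+s)^{iN}$ satisfies

$$A(\gamma(s))=s(1+s)^{iN},\qquad\gamma'(s)=\Big(1+\frac{N^2s}{1+s}\Big)(1+s)^{iN}.$$

So the flow runs along $\gamma$ with $s\downarrow0$. The argument of $\gamma(s)$ is

$$N\log(1+s)-\arctan\frac{Ns}{1+s},$$

which is unbounded. Choose $s_0\ge1$ with $\gamma(s_0)=-R<0$. Then $R\ge|1-iN|s_0\ge N$, and (a) holds.

On any subinterval of $[0,s_0]$ of length $6\pi s_0/N$, the argument increases by more than $3\pi-\pi/2>2\pi$, while $|\gamma|$ changes by at most $6\pi R/N$. This proves (b) for $1\le|X|\le R$. The remaining points are within distance $2$ of $\gamma(0)=1$. ∎

**Theorem 4.2.** *Fix admissible parameters, constants $c_1,c_2\in(0,1/(2\sigma))$, and $\varepsilon\in(0,1)$. Let the constant $1$ in (1.1) be replaced by a prescribed sequence $e_n\in(0,1]$, where $e_n\equiv1$ is allowed. Then there are a firmly nonexpansive map $G:\mathbb R^3\to\mathbb R^3$ and a non-empty open set $O\subset\mathbb R^3$ such that:*

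*(i) $f(x,y)=\langle G(x),y-x\rangle$ satisfies (C1)–(C4) on $\mathcal K=\mathbb R^3$ with constants $c_1,c_2$, and $0\ne x^*\in\overline O\cap(\mathbb C\times\{0\})$;*

*(ii) for all $x_1\in O$ and $\zeta_1\in(0,\sigma]$, neither algorithm stops and the origin is a cluster point of each, so $\limsup\|x_n-x^*\|=\|x^*\|$;*

*(iii) for each of these runs, every point of the disc $\{x\in\mathbb C\times\{0\}:\|x-x^*\|\le\|x^*\|\}$ is within $\varepsilon\|x^*\|$ of a cluster point.*

*Proof.* Take $A$, $R$ and $X(\cdot)$ from Lemma 4.1 with $N=40/\varepsilon$. Choose $\eta\in(0,\frac18]$ such that

$$A(X)\in\Gamma,\quad X+R\in\Gamma,\quad\operatorname{Re}(X+R)\ge1\qquad\text{for }|X-1|\le5\eta.\tag{4.1}$$

Choose $\bar\tau>0$ with $|X(\tau)-1|\le\eta/2$ for $\tau\ge\bar\tau$, and put $\nu=\min_{0\le\tau\le\bar\tau+1}|A(X(\tau))|>0$. Then choose $L>0$, $\Lambda>0$ and $n_0$, in this order, so that

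$$L\le\min\Big\{\frac{1-\mu}4,\ 2\sqrt{c_1c_2}\Big\},\qquad4RLe^{\bar\tau+1}\le\tfrac12\min\{\eta,\nu\},$$

$$\mu(1-\mu)\Big(\frac{L\Lambda\nu}2\Big)^2\ge16,\qquad C_1a_n\le L\ \text{ for }n\ge n_0,\quad\text{where }C_1=\frac{2(\bar\tau+1)}{b\mu^2L}.$$

Let $g:\mathbb R\to\mathbb R$ be odd, nondecreasing, $L$-Lipschitz and positive on $(0,\infty)$. It will be specified in Step 1. Define

$$G(\xi,t)=\big(L\Lambda\,A(\xi/\Lambda-R),\ g(t)\big),\qquad O=\{|\xi-\Lambda R|<\Lambda,\ 0<t<1\}.$$

The map $G$ is firmly nonexpansive and $L$-Lipschitz, and $x^*=(\Lambda(R-1),0)$. So (i) holds.

Put $X_n=\xi_n/\Lambda-R$, $\ Y_n=X_n-\zeta_nLA(X_n)$ and $h_n=b_n\mu\zeta_nL\le L$. By (2.1),

$$X_{n+1}=X_n-a_n(X_n+R)-h_nA(Y_n).\tag{4.2}$$

The first assertion of Lemma 2.1, applied to the planar operator $LA$, gives $|X_n-\mu\zeta_nLA(Y_n)|\le|X_n|$. Hence $|X_n|\le R$ for all $n$. The same bound holds for $Y_n$, $A(X_n)$ and $A(Y_n)$, because $A$ and $I-\zeta_nLA$ are nonexpansive and fix $0$.

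The last coordinate satisfies $0<t_n\le\Pi_n:=\prod_{k<n}(1-a_k)$. In particular $t_n\to0$ and $G(x_n)\ne0$, so the algorithms never stop.

We have $F_n=\zeta_n\langle G(y_n),G(x_n)-\mu G(y_n)\rangle$ and $\|G(y_n)-G(x_n)\|\le L\|G(x_n)\|$. Therefore

$$\tfrac12(1-\mu)\zeta_n\|G(x_n)\|^2\le F_n\le2\zeta_n\|G(x_n)\|^2.$$

By Lemma 2.2,

$$|A(X_n)|\ge\nu/2\quad\Longrightarrow\quad\zeta_{n+1}\ge\min\{\mu/2,4\zeta_n\}.\tag{4.3}$$

**Step 1: collapse.** Put $C_0=L\Lambda R+1$, which bounds $\|G(x_n)\|$, and $d_n=\|x_n-y_n\|\le C_0\zeta_n$. Since $\|z_n-y_n\|\le3d_n$,

$$0<F_n\le2C_0d_n,\qquad|\Delta_n-e_n|\le3C_0d_n+(c_1+9c_2)d_n^2.$$

As $e_n>0$, it follows that for each fixed $n$ we have $\zeta_{n+1}\to0$ as $d_n\to0$. This is uniform in $g$, in the initial data and in the choice of algorithm.

For each $m$, choose $m'>\max\{m,n_0\}$ with $2\prod_{k=m}^{m'-1}(1-a_k)\le L/(2m)$. If $|X_m|\le1$, then $A(Y_m)=0$ and $d_m\le g(t_m)$. By finite induction, $\zeta_{m+1},\dots,\zeta_{m'}$ tend uniformly to $0$ with $g(t_m)$. By (4.2), there is thus $\nu_m>0$, independent of $g$ and of the run, such that

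$$|X_m|\le1,\ \ g(t_m)\le\nu_m\quad\Longrightarrow\quad|X_{m'}+R|\le RL/m,\ \ d_{m'}\le1/m.\tag{4.4}$$

Now define $g$ for $t\ge0$ by

$$g(t)=\sum_{j\ge1}2^{-j}\min\{L,\nu_1,\dots,\nu_j\}\,(t-\Pi_{j+1})_+,$$

and extend it to an odd function. It has the required properties, and $g(t_m)\le g(\Pi_m)\le\nu_m$ for every $m$.

**Step 2: recovery along the spiral.** Suppose $k\ge n_0$ and $|X_k+R|\le RL$. Put $\tau_n=\sum_{j=k}^{n-1}h_j$ and $D_n=|X_n-X(\tau_n)|$. We claim that, up to and including the first $n$ with $\tau_n\ge\bar\tau$,

$$D_n+3RL\le4RLe^{\tau_n}\le\tfrac12\min\{\eta,\nu\}.\tag{4.5}$$

This holds for $n=k$. Suppose it holds up to $n$, with $\tau_n<\bar\tau$. Then (4.3) applies at the times $k,\dots,n$. If $\zeta_n<\mu/2$, then $\zeta_j\le4^{j-n}\zeta_n$ for $k\le j\le n$, and so $\tau_n\le h_n/b$. Otherwise $h_n\ge b\mu^2L/2$. In both cases $\tau_n\le C_1h_n$, whence

$$a_n|X(\tau_n)+R|\le a_nR\tau_n\le RLh_n.$$

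We also have

$$|A(Y_n)-A(X(\tau_n))|\le D_n+RL,\qquad|X(\tau_{n+1})-X(\tau_n)+h_nA(X(\tau_n))|\le RLh_n.$$

So (4.2) gives $D_{n+1}\le(1+h_n)D_n+3RLh_n$. This proves (4.5) for $n+1$.

By (4.3), there is a first index $k'$ with $\tau_{k'}\ge\bar\tau$. By (4.5), $|X_{k'}-1|\le\eta$. Moreover, every point of the closure of the trajectory is within distance $1$ of one of $X_k,\dots,X_{k'}$.

**Step 3: return to the unit disc.** For $n\ge k'$ we have $|X_{n+1}-X_n|\le3RL\le\eta$ and $|Y_n-X_n|\le\eta$. As long as $|X_n-X_{k'}|\le3\eta$, formulas (4.1) and (4.2) give

$$X_n-X_{n+1}\in\Gamma,\qquad\operatorname{Re}(X_n-X_{n+1})\ge a_n.$$

Since $\sum a_n=\infty$, there is a first $n>k'$ with $|X_n-X_{k'}|>3\eta$. Then $d=X_{k'}-X_n$ lies in $\Gamma$, and $3\eta<|d|\le4\eta\le\frac12$. Hence

$$|1-d|^2\le1-\sqrt2\,|d|+|d|^2\le(1-|d|/2)^2,$$

and $|X_n|\le|1-d|+\eta<1$.

Since $|X_1|<1$, Steps 1–3 repeat infinitely often. By (4.4) the origin is a cluster point, and (2.2) completes (ii). By Step 2 and Lemma 4.1(b), each point of $\{|X|\le R\}$ is within

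$$6\pi R/N+1\le40(R-1)/N=\varepsilon(R-1)$$

of a cluster point of $\{X_n\}$. The disc in (iii) corresponds to the subset $\{|X+1|\le R-1\}$, so (iii) follows. ∎

**Remark 4.3.** The experiments in [7] stop when $\|x_n-y_n\|$ is small. By (4.4), this quantity can tend to zero along a subsequence that converges to a non-solution. Under the rule (1.2), that test therefore does not certify accuracy.

## 5 Applications

Section 5 of [7] specializes the algorithms to fixed point problems and variational inequalities. Theorem 4.2 applies to both. Admissible parameters are fixed throughout.

**Corollary 5.1.** *Let $0\le\kappa<1$ and $\sigma<(1-\kappa)/(3-2\kappa)$. There is a firmly nonexpansive, hence $\kappa$-strictly pseudocontractive, map $T:\mathbb R^3\to\mathbb R^3$ with $\operatorname{Fix}(T)\ne\emptyset$ for which the schemes of [7, Corollaries 5.1 and 5.2] fail to converge. This happens for a non-empty open set of initial points and every $\zeta_1\in(0,\sigma]$.*

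*Proof.* For $\mathcal K=\mathbb R^3$, these schemes are Algorithms 1 and 2 with $f(x,y)=\langle x-Tx,y-x\rangle$ and $c_1=c_2=(3-2\kappa)/(2-2\kappa)$. Take $T=I-G$, with $G$ from Theorem 4.2. This map is firmly nonexpansive because $G$ is. For $\varepsilon<1$, part (iii) of that theorem excludes convergence. ∎

**Corollary 5.2.** *Let $0<L_0<1/\sigma$. There is a solvable variational inequality on $\mathbb R^3$, with a monotone $L_0$-Lipschitz operator, for which the schemes of [7, Corollaries 5.3 and 5.4], run with the constant $L_0$, fail to converge. This happens for a non-empty open set of initial points and every $\zeta_1\in(0,\sigma]$.*

*Proof.* Apply Theorem 4.2 with $c_1=c_2=L_0/2$. The operator constructed there is $L$-Lipschitz with $L\le L_0$. ∎

## 6 Conclusion

Under the hypotheses of [7], the estimate $\limsup\|x_n-x^*\|\le\|x^*\|$ holds for both schemes. For every admissible choice of parameters, both attain it with $x^*\neq0$ on a monotone problem in $\mathbb R^3$. For Algorithm 1, a single cluster set can contain a disc whose radius is any prescribed fraction of $\|x^*\|$ less than one. For Algorithm 2 we have proved only $\varepsilon$-density in a disc; whether its cluster set can contain a disc is left open.
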